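# Expanding the random error when estimating a density

Claude

*Autonomous unpublished manuscript*

## Summary

The random error of a kernel density estimate is usually studied by coupling it with a Gaussian process. This process is shown to be the first term of a pathwise expansion, whose $k$th term is a polynomial of degree at most $k$ in Gaussian variables. The density is assumed to be bounded above and away from zero on a $d$-dimensional cube; it need not be continuous. For the empirical measure, the remainder after $K$ terms is of order $n^{-(K+1)/2}$, uniformly over test functions with more than $(K+1)d/2$ derivatives. Below that threshold no expansion in powers of $n^{-1/2}$ is as accurate. For kernels smoother than the threshold, the remainder in the density estimate is $O\{(n^{-1}h^{-d}\log n)^{(K+1)/2}\}$, uniformly in position and in all window widths $h\le1$ for which $nh^d$ exceeds a fixed positive power of $n$. Higher-order approximations to the distribution of the uniform error follow, as does an error bound for the smoothed bootstrap.

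*Some key words:* Bootstrap; Cornish–Fisher expansion; Density estimation; Empirical measure; Kernel; Strong approximation; Wiener chaos.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ with $d$-variate density $f$, and let $P_n$ be their empirical measure. The estimate with kernel $\delta$ and window width $h$ is

$$f_n(x)=P_n\delta_{x,h},\qquad \delta_{x,h}(u)=h^{-d}\delta\{(x-u)/h\}.$$

Silverman (1978) based his test graph method for choosing $h$ on the decomposition

$$f_n=f+b+n^{-1/2}\rho+\varepsilon, \tag{1}$$

in which $b=Ef_n-f$, $\rho$ is Gaussian and $\varepsilon$ is a secondary error. For $d=1$ the embedding of Komlós, Major & Tusnády (1975) gives $\varepsilon=O(n^{-1}h^{-1}\log n)$. For $d>1$ Silverman had to assume that $\varepsilon$ could be ignored.

Later work has concentrated on bounding $\varepsilon$. For $d\ge2$, apart from logarithms, Rio (1994) showed that its size relative to the Gaussian term is at most $(nh^d)^{-1/(2d)}$. Cattaneo & Yu (2024) reduced this to $(nh^d)^{-1/d}$. They remarked that further progress seemed to require projections of higher order than the Haar projection, for which no coupling was available. For other recent couplings see Cattaneo, Masini & Underwood (2026). The distribution of the maximum error has been studied by Hall (1991a) and Chernozhukov, Chetverikov & Kato (2014). Gaussian approximations for maxima now reach the square root rate up to logarithms (Chernozhukov *et al.*, 2026; Lopes & Masini, 2026).

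There is a limit to what a Gaussian term can achieve. If $\phi$ is bounded and $\phi(X_1)$ has nonzero third cumulant, comparison of third moments shows that $(P_n-P)\phi$ is at $L_3$ distance at least $c/n$ from every centred normal variable. Our aim is therefore to identify $\varepsilon$, and to continue (1) to any number of terms.

For a single sum this is the problem solved by Cornish & Fisher (1937). In fixed dimension, polynomial perturbations of normal vectors were used for coupling by Davie (2014); see also Bobkov (2018). Edgeworth expansions are known for $f_n$ at a point (Hall, 1991b), for smooth functionals in Banach spaces (Götze, 1981) and, under nondegeneracy and Stein kernel conditions, for high-dimensional maxima (Koike, 2024). We know of no pathwise expansion of this kind for the whole empirical measure or the whole density estimate, even when $d=1$.

The expansion is described in §2 and applied to density estimates in §3. The remaining sections contain the proofs.

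## 2. Description of the expansion

Suppose throughout that $f$ is a measurable density on $S=[0,1]^d$ and that, for some $0<c_0<1$,

$$c_0\le f\le c_0^{-1}\quad\text{on }S. \tag{2}$$

Fix a positive integer $r$, as large as desired. For a continuous function $\phi$ on $R^d$, let $\omega(\phi,u)$ be the supremum of the $L_1$ norms of its $r$th differences with step of length at most $u$. For $0<s\le r$ put

$$[\phi]_s=\int|\phi|+\sup_{u>0}u^{-s}\omega(\phi,u).$$

For integer $s$ this is finite if $\phi$ has integrable derivatives up to order $s$. Constants $c,C$ may change from line to line. They never depend on $n$ or $h$, and depend on $f$ only through $c_0$.

**Theorem 1.** *Under (2) there are random linear functionals $Q_k$ $(1\le k<2r/d)$, whose joint law depends only on $f$ and $r$, with the following properties.*

*(a) If $[\phi]_s<\infty$ for some $s>kd/2$, then $Q_k(\phi)$ is defined and is a mean square limit of polynomials of degree at most $k$ in a fixed sequence of independent normal variables. The functional $Q_1$ is centred and Gaussian, with the covariance of $n^{1/2}(P_n-P)$.*

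*(b) Let $K\ge1$, $(K+1)d/2<s\le r$ and $\nu\ge1$. For each $n$, the sample and the $Q_k$ can be defined on one probability space so that*

$$E\sup_{[\phi]_s\le1}\Big|P_n\phi-P\phi-\sum_{k=1}^Kn^{-k/2}Q_k(\phi)\Big|^\nu\le Cn^{-\nu(K+1)/2}. \tag{3}$$

Each further term thus costs $d/2$ derivatives of the test function. This cost cannot be reduced, whatever random coefficients are used and however many.

**Theorem 2.** *Assume (2), and let $0<s\le r$. Let $T_0,\dots,T_K$ be any random linear functionals on the smooth functions of compact support, with joint law not depending on $n$. However they are coupled with the sample for each $n$,*

$$n^{s/d}\sup_{[\phi]_s\le1}\Big|P_n\phi-\sum_{k=0}^Kn^{-k/2}T_k(\phi)\Big|$$

*does not tend to zero in probability. In particular (3) is impossible if $s<(K+1)d/2$.*

The terms are built one scale at a time. For $j\ge0$ let $\mathcal S_j$ consist of the continuous functions on $S$ that are polynomials of degree at most $r$ in each variable on every dyadic cube of side $2^{-j}$. Let $\mathcal S_{-1}$ be the constants, and put $V_j=\{\phi\in\mathcal S_j:P\phi=0\}$. With the inner product $\langle\phi,\psi\rangle=P(\phi\psi)$, let $\Pi_j$ be the projection on $V_j$, let $\Delta_j=\Pi_j-\Pi_{j-1}$, and let $E_j$ be the range of $\Delta_j$.

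Take independent standard normal vectors $Z_j$ in the spaces $E_j$. Then

$$Q_k(\phi)=\sum_{j\ge0}\langle\phi,q_{j,k}\rangle, \tag{4}$$

where $q_{j,k}\in E_j$ is a polynomial in $Z_0,\dots,Z_j$ given by a finite recursion. With $W_{j-1}=Z_0+\dots+Z_{j-1}$, the first two terms are

$$q_{j,1}=Z_j,\qquad q_{j,2}=\Delta_j(\xi_j-E\xi_j),\qquad \xi_j=\tfrac12W_{j-1}^2+\tfrac12W_{j-1}Z_j+\tfrac16Z_j^2, \tag{5}$$

the products being pointwise. The last part of $\xi_j$ is the usual Cornish–Fisher correction. The other two describe the effect of the coarser scales on scale $j$.

The continuity of the functions in $\mathcal S_j$ matters. Classical dyadic constructions match cell counts, which are integers, and so make rounding errors of about one observation. Sums of continuous piecewise polynomials have a smooth joint law, even when their number is as large as $n^{1-\eta}$.

## 3. Some applications

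Write $\rho_k(x)=Q_k(\delta_{x,h})$, so that $\rho_1$ is the process $\rho$ of (1).

**Theorem 3.** *Assume (2). Let $K\ge1$, $(K+1)d/2<s\le r$, $0<\beta<1$ and $A>0$. For each $n\ge2$ there is a coupling under which, with probability at least $1-Cn^{-A}$,*

$$\sup_x\Big|f_n(x)-Ef_n(x)-\sum_{k=1}^Kn^{-k/2}\rho_k(x)\Big|\le C[\delta]_s\Big(\frac{\log n}{nh^d}\Big)^{(K+1)/2} \tag{6}$$

*simultaneously for all continuous kernels with $[\delta]_s<\infty$ and all $h$ with $n^\beta\le nh^d\le n$.*

The case $K=1$ gives $\varepsilon=O(n^{-1}h^{-d}\log n)$ in every dimension when $s>d$. The case $K=2$ identifies $\varepsilon$ as $n^{-1}\rho_2$, up to the remainder in (6).

One coupling serves all kernels and window widths. The test graphs $\nabla^2f_n$ are therefore expanded jointly with the estimates, by applying (6) to $\nabla^2\delta$. For example, Silverman's univariate piecewise quartic kernel has $s=4$, which allows six terms for the estimate and two for the test graph.

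The next result concerns the uniform error, the criterion that the test graph method was designed to minimize.

**Theorem 4.** *Under the conditions of Theorem 3, fix a nonzero kernel $\delta$ of compact support and a compact set $I$ in the interior of $S$. Put $e_n=(n^{-1}h^{-d}\log n)^{K/2}$. There is $h_0>0$ such that the following hold for all $u$, whenever $h\le h_0$ and $nh^d\ge n^\beta$.*

*(a) The uniform error satisfies*

$$\Big|\operatorname{pr}\Big(\sup_I|f_n-f|\le u\Big)-\operatorname{pr}\Big(\sup_I\Big|b+\sum_{k=1}^Kn^{-k/2}\rho_k\Big|\le u\Big)\Big|\le Ce_n\log n.$$

*(b) If $g$ also satisfies (2), and $g_n$ is the estimate formed from $n$ observations from $g$, then*

$$\Big|\operatorname{pr}\Big(\sup_I|f_n-Ef_n|\le u\Big)-\operatorname{pr}\Big(\sup_I|g_n-Eg_n|\le u\Big)\Big|\le C\Big(\sup_S|f-g|+e_n\Big)\log n.$$

For the piecewise quartic kernel with $h$ of order $(n^{-1}\log n)^{1/5}$, the bound in (a) is $n^{-2/5}$ with the Gaussian term alone and $n^{-12/5}$ with six terms, apart from logarithms.

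In (b), $g$ may be any pilot estimate constrained to satisfy (2), the second probability being conditional on the data. For a sufficiently smooth kernel, the error of the smoothed bootstrap is then bounded in terms of the accuracy of the pilot alone. When $f_n$ is undersmoothed, as is usual for confidence bands, this bound can be smaller than $(nh^d)^{-1/2}$ by a power of $n$.

The restriction of the support to a cube is mainly a convenience. Suppose that a density on $R^d$ satisfies (2) on $S$, and let $S'$ be a smaller concentric cube. Replace each observation outside $S'$ by an independent uniform point of $S\setminus S'$. The new density satisfies (2) with another constant, and sums of functions supported in $S'$ are unchanged. The expansions therefore apply to all such functions.

Some limitations remain. Nothing is proved where $f$ approaches zero, or at the borderline $s=(K+1)d/2$, and the couplings are constructed separately for each $n$.

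## 4. The theoretical background

Write $t=n^{-1/2}$. For functions on $S$, let $\|\cdot\|$ be the supremum norm and $|\cdot|_2$ the norm of $L_2(P)$. Constants do not depend on $j$. We may assume that $n$ is large, the results for bounded $n$ being trivial or covered by the crude bound in §7.

Let $v_x=v_{j,x}\in V_j$ satisfy $\langle v_x,\phi\rangle=\phi(x)$ for all $\phi\in V_j$. Then $v_x(x')=v_{x'}(x)$, $\int v_x\,dP(x)=0$, and $1+v_x$ is the reproducing kernel of $\mathcal S_j$. By (2), the Gram matrix of the nodal basis of $\mathcal S_j$, multiplied by $2^{jd}$, has eigenvalues between two positive constants. It links only nodes in a common cube, so its inverse decays exponentially (Demko, Moss & Smith, 1984). Hence

$$\|v_x\|\le C2^{jd},\qquad \int|v_x|\,dP\le C. \tag{7}$$

In particular the $\Pi_j$ are uniformly bounded in the supremum norm.

Let $\operatorname{dist}_j\phi$ be the distance in $L_1(S)$ from $\phi$ to $\mathcal S_{j-1}$. For $z\in E_j$ we have $|\langle\phi,z\rangle|\le C\|z\|\operatorname{dist}_j\phi$. Jackson's inequality for splines (DeVore & Popov, 1988) states that $\operatorname{dist}_j\phi\le C\omega(\phi,2^{-j})$ for $j\ge1$. Thus, for $j\ge0$ and $h\le1$,

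$$\operatorname{dist}_j\phi\le C2^{-js}[\phi]_s,\qquad \operatorname{dist}_j\delta_{x,h}\le C\min\{1,(2^jh)^{-s}\}[\delta]_s. \tag{8}$$

The sample enters through $Y_j=t\sum_iv_{j,X_i}$, which has identity covariance on $V_j$ and satisfies $\Pi_{j-1}Y_j=Y_{j-1}$. The supremum norm on $\mathcal S_j$ is equivalent to a maximum over at most $C2^{jd}$ nodes. The normal tail bound and Bernstein's inequality therefore give, for $u\ge0$ and $a^2=2^{jd}(j+1+u)$,

$$\operatorname{pr}(\|Z_j\|>Ca)\le e^{-u-j},\qquad \operatorname{pr}\{\|Y_j\|>C(a+ta^2)\}\le e^{-u-j}. \tag{9}$$

The first bound also holds for a standard normal vector in $V_j$. Put

$$a_j=\{2^{jd}(j+1)\}^{1/2},\qquad \ell_j=\{2^{jd}(j+\log n)\}^{1/2}.$$

A polynomial map $q$ on $V_j$ is said to have *weight* $k$ if its degree is at most $k$ and

$$\|q(y)\|\le C(\|y\|+a_j)^k,$$

uniformly in $j$ and in any points of $S$ on which it depends. Its values may be numbers, functions, or operators with the norm induced by $\|\cdot\|$. Weights add under multiplication. Moreover, for $m\le k$,

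$$\|D^mq(y)[u_1,\dots,u_m]\|\le C(\|y\|+a_j)^{k-m}\prod_i\|u_i\|. \tag{10}$$

To see this, consider $q\{y+(\|y\|+a_j)\sum_i\tau_iu_i/\|u_i\|\}$ as a polynomial in $\tau\in[-1,1]^m$, and bound its coefficients by a multiple of its supremum.

Write $y=w+z$ with $z=\Delta_jy$, and let $\mathcal N=z\cdot\nabla_z-\nabla_z^2$. Mehler's formula gives

$$(1+\mathcal N)^{-1}q(y)=\int_0^1Eq\{w+\tau z+(1-\tau^2)^{1/2}Z_j\}\,d\tau, \tag{11}$$

so $(1+\mathcal N)^{-1}$ preserves weight. Finally, the trace over $E_j$ of a bilinear map $F$ equals $EF(Z_j,Z_j)$, and is therefore at most $Ca_j^2$ times the norm of $F$.

## 5. Smoothness of the projected sample

Fix $0<\eta<1$ and $B\ge1$. Put $\alpha=n^{-\eta/3}$, and let $J$ be the largest integer with $2^{Jd}\le n^{1-\eta}$. In this section and the next, statements involving $n$ are uniform in $j\le J$.

Let $D_u$ denote differentiation along $u\in V_j$, and put $\partial_x=D_{v_x}$. Let $\|\cdot\|_1$ be the total variation norm for measures on $V_j$, and let $\mu_m$ be the law of $t(v_{X_1}+\dots+v_{X_m})$. For any fixed $c>0$, call a density *admissible* if it has the form $\mu_m*N(0,\varsigma^2I)$ with $m\ge cn$ and $\varsigma\ge cn^{-B}$.

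**Lemma 1.** *For each $k$, every admissible density $\lambda$ satisfies $t^k\|\partial_{x_1}\cdots\partial_{x_k}\lambda\|_1\le C\alpha^k$, uniformly in $x_1,\dots,x_k\in S$.*

*Proof.* An admissible density is a convolution of any fixed number of admissible densities, with a smaller $c$. It is therefore enough to treat $k=1$. The same splitting shows that if each of $l$ convolution operators takes every admissible density to a measure of norm $O(\alpha)$, then their product gives norm $O(\alpha^l)$. Call such operators *small*.

Let $T_u\lambda(y)=\lambda(y+u)$, and consider $u=t(v_x-v_{x'})$. By (7), $|u|_2\le C$.

*Step 1. If $x,x'$ lie in one closed dyadic cube of side $2^{-j}$, then $T_{\tau u}-1$ is small, uniformly in $|\tau|\le1$.*

On this cube $v_x$ is an affine function of $U(x)\in R^\kappa$, the vector of the $\kappa=(r+1)^d-1$ nonconstant monomials in coordinates rescaled to the unit cube. By (2), $P$ is a mixture in which the uniform law on the cube has probability $c_02^{-jd}$. The number of observations from this component is binomial with mean at least $cn^\eta$.

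The partial derivatives of $U$ at interior points span $R^\kappa$, since a nonconstant polynomial has nonzero gradient. Hence the map $(x_1,\dots,x_\kappa)\mapsto\sum U(x_i)$ has full rank somewhere. The law of a sum of $\kappa$ uniform copies of $U$ consequently dominates a positive multiple of a fixed density $\pi$ with finite Fisher information.

Thus the sum of $U$ over the uniform observations contains a random number $m'$ of independent terms with density $\pi$, where $E(1+m')^{-1/2}\le Cn^{-\eta/2}$. The score of their sum is the conditional expectation of their average score. A bounded shift therefore changes its law by at most $C(1+m')^{-1/2}$ in total variation. Since $\tau\{U(x)-U(x')\}$ is bounded, the claim follows.

*Step 2. For all $x,x'\in S$, $T_u-1$ is small.*

By Step 1, adding an observation at $x$ has the same effect, within $C\alpha$, as adding a uniform observation in a cube containing $x$. Insert the latter at a random place in the sample. The likelihood ratio with respect to $m+1$ observations from $P$ is then an average of $m+1$ independent variables with mean one and variance at most $C2^{jd}$. Hence $\|T_{-tv_x}\mu_m-\mu_{m+1}\|_1\le C\alpha$ for every $x$, which gives the claim.

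*Step 3. If $x,x'$ lie in one closed cube, then $D_u$ is small.*

The operator $G=1-\int_0^1T_{\tau u}\,d\tau$ is small by Step 1, and $D_u=(T_u-1)+D_uG$. Iteration gives

$$D_u=(T_u-1)(1+G+\dots+G^{l-1})+D_uG^l.$$

In the last term let $D_u$ act on the normal factor of $\lambda$. That term has norm $O(n^B\alpha^l)$, which is $O(\alpha)$ for large $l$.

*Step 4. For all $x,x'\in S$, $D_u$ is small.*

Adding the bounds of Step 3 along a path would lose too much, so we use the truncated logarithm

$$\Lambda(u)=\sum_{i=1}^l(-1)^{i+1}(T_u-1)^i/i.$$

By Newton's formula, $D_u-\Lambda(u)$ annihilates polynomials of degree at most $l$. When $x,x'$ share a cube, Taylor's theorem and Step 3 therefore give

$$\|\{D_u-\Lambda(u)\}\lambda\|_1\le C\|D_u^{l+1}\lambda\|_1\le C\alpha^{l+1}. \tag{12}$$

Now let $x,x',x''$ be arbitrary, and put $u'=t(v_{x'}-v_{x''})$. The operator $\Lambda(u+u')-\Lambda(u)-\Lambda(u')$ is a fixed polynomial in $T_u-1$ and $T_{u'}-1$, all of whose terms have degree greater than $l$. By Step 2,

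$$\|\{\Lambda(u+u')-\Lambda(u)-\Lambda(u')\}\lambda\|_1\le C\alpha^{l+1}. \tag{13}$$

Any two points of $S$ are joined by a chain of at most $Cn$ points in which neighbours share a closed cube. Summing (12) and (13) along the chain gives $\|\{D_u-\Lambda(u)\}\lambda\|_1\le Cn\alpha^{l+1}$ for all $x,x'$. This is $O(\alpha)$ for large $l$, and $\Lambda(u)$ is small by Step 2. Thus $D_u$ is small.

Finally, average over $x'$ with respect to $P$. The average of $u$ is $tv_x$, so $t\partial_x$ is small. ∎

## 6. The normalizing transformation

Let $\hat Y_j=Y_j+n^{-B}\Pi_jG_0$, where $G_0$ is an independent standard normal vector in $V_J$, and let $p$ be the density of $\hat Y_j$. Series in $t$ will be truncated at an order $N$. A quantity is called *negligible* if, for every $A$, it is $O(n^{-A})$ once $N$ and $B$ are large enough.

For $\phi\in V_j$ put $\Gamma(\phi)=\log Pe^\phi$. With $\gamma$ the standard normal density on $V_j$, the Edgeworth series is

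$$p_t=\exp\{t^{-2}\Gamma(-t\nabla)-\tfrac12\nabla^2\}\gamma.$$

We use it only as a formal series, since the dimension is too large for us to rely on its partial sums. Define polynomial maps $\sigma_k:V_j\to V_j$ by

$$\sigma=-\nabla\log p_t=\sum_{k\ge1}t^{k-1}\sigma_k,$$

so that $\sigma_1(y)=y$. An asterisk denotes truncation after the term in $t^{N-1}$.

**Lemma 2.** *The map $\sigma_k$ has weight $k$, and $\int|\partial_xp(y)+\sigma^*(y)(x)p(y)|\,dy$ is negligible, uniformly in $x$.*

*Proof.* By an operator of weight $k$ we mean a sum of terms $q(y)\partial_{x_1}\cdots\partial_{x_l}$, with $q$ scalar of weight $k-l$, or an integral of such terms against a measure of uniformly bounded total variation. For such an operator $O$,

$$t^k\|Op\|_1\le C\alpha^k. \tag{14}$$

On $\Omega=\{y:t\|y\|\le\alpha\}$ this follows from Lemma 1, because $ta_j\le C\alpha$. Outside $\Omega$, differentiate the normal factor of $p$, at the cost of a power of $n$. By (9), $\operatorname{pr}(\hat Y_j\notin\Omega)\le C\exp(-n^{\eta/4})$, while $\|Y_j\|\le Cn^{3/2}$ always. The integral outside $\Omega$ is therefore smaller than any power of $n$. The same argument applies to the density $p^-$ obtained by omitting one observation, and to its translates by $\tau tv_x$ with $|\tau|\le1$.

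Expand in homogeneous polynomials

$$\nabla\Gamma(\phi)(x)=P(v_xe^\phi)/Pe^\phi=\sum_{k\ge1}A_{k,x}(\phi).$$

Here $A_{1,x}(\phi)=\phi(x)$. By (7), $A_{k,x}(\phi)$ is the integral of $\phi(x_1)\cdots\phi(x_k)$ against a signed measure of uniformly bounded total variation. Replacing each $\phi(x_i)$ by $\partial_{x_i}$ gives an operator $A_{k,x}(\partial)$ of weight $k$. Put

$$R_x=ty(x)+t\partial_x-\sum_{k=2}^N(-t)^kA_{k,x}(\partial).$$

Commuting $y$ through the exponential in $p_t$ gives $typ_t=(\nabla\Gamma)(-t\nabla)p_t$. Hence, formally, $R_xp_t=O(t^{N+1})$.

For the true density, the symmetry of the observations gives

$$p=\int T_{-tv_{x'}}p^-\,dP(x'),\qquad ty(x)p=\int v_x(x')T_{-tv_{x'}}p^-\,dP(x')-n^{-2B}t\partial_xp.$$

Insert these in $R_xp$ and expand the translations to order $N$, with integral remainder. The terms with at most $N$ derivatives cancel, because $P(v_xe^\phi)=\nabla\Gamma(\phi)(x)Pe^\phi$. Apart from the term in $n^{-2B}$, what remains consists of integrals, against bounded measures, of translates of $t^l\partial_{x_1}\cdots\partial_{x_l}p^-$ with $l>N$. Thus, for $O$ of weight $k$,

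$$t^k\|OR_xp\|_1\le C(\alpha^{N+1}+n^{-2B}). \tag{15}$$

Now start from the operator $t\partial_x$. In any term $t^kq\,\partial_{x_1}\cdots\partial_{x_l}$ of weight $k\le N$ with $l\ge1$, substitute

$$t\partial_{x_l}=R_{x_l}-ty(x_l)+\sum_{i=2}^N(-t)^iA_{i,x_l}(\partial).$$

Set aside the term ending in $R_{x_l}$. By Leibniz's rule the second part gives terms of the same weight with fewer derivatives, since $\partial_{x_i}y(x_l)=v_{x_i}(x_l)$ has weight two by (7). The third part gives terms of greater weight. In every term not set aside, the power of $t$ equals the weight. After finitely many substitutions we reach

$$t\partial_x=-\sum_{k=1}^Nt^k\sigma_{k,x}(y)+\mathcal R+\mathcal R'. \tag{16}$$

Here $\sigma_{k,x}$ has weight $k$, $\mathcal R$ is a sum of bounded integrals of operators of the kind in (15), and $\mathcal R'$ is a finite sum of operators $t^kO$ with $O$ of weight $k>N$.

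Applying (16) to $p_t$ shows that $\sigma_{k,x}(y)=\sigma_k(y)(x)$, which proves the first assertion. Applying it to $p$, and using (14) and (15), bounds the integral in the lemma by $Ct^{-1}(\alpha^{N+1}+n^{-2B})$. ∎

We next normalize each scale conditionally on the coarser ones, in the spirit of Rosenblatt (1952).

**Lemma 3.** *For every $j\ge0$ there are polynomial maps $\psi_{j,k}:V_j\to E_j$ of weight $k$, not depending on $n$, with $\psi_{j,1}=\Delta_j$ and the following property. The vectors*

$$\tilde Z_j=\sum_{k=1}^Nt^{k-1}\psi_{j,k}(\hat Y_j)\qquad(j\le J)$$

*can be coupled with $Z_0,\dots,Z_J$ so that $E\sum_{j\le J}\|\tilde Z_j-Z_j\|$ is negligible.*

*Proof.* Suppress $j$, and write $y=w+z$ as before. Solve formally

$$-\log p_t=\tfrac12|\nabla_zU|_2^2-\log\det D_z^2U+c_t(w),\qquad U=\tfrac12|z|_2^2+\sum_{k\ge2}t^{k-1}U_k(y).$$

At order $t^{k-1}$ this equates the sum of $\mathcal NU_k$ and a function of $w$ to a polynomial already determined. There is a polynomial solution, because $\mathcal N$ is invertible on polynomials whose normal mean in $z$ is zero.

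Put $\Psi=\nabla_zU=\sum t^{k-1}\psi_k$ and $L=(D_z\Psi)^{-1}=\sum_{l\ge0}t^lL_l$. The $L_l$ are symmetric operators on $E_j$, with

$$L_0=I,\qquad L_l=-\sum_{i=1}^l(D_z\psi_{i+1})L_{l-i}.$$

For an orthonormal basis $(e_i)$ of $E_j$, let $\operatorname{div}L=\sum_i(D_{e_i}L)e_i$. The symmetry of the third derivatives of $U$ gives $\operatorname{div}L=-L\nabla_z\log\det D_z\Psi$. Differentiating the equation for $U$ in $z$ and multiplying by $L$, we obtain

$$\Psi=L\Delta_j\sigma-\operatorname{div}L. \tag{17}$$

For $k\ge2$ put $L'_{k-1}=L_{k-1}+D_z\psi_k$, which involves only $\psi_2,\dots,\psi_{k-1}$. The coefficient of $t^{k-1}$ in (17) gives

$$(1+\mathcal N)\psi_k=\sum_{l=0}^{k-2}L_l\Delta_j\sigma_{k-l}+L'_{k-1}z-\operatorname{div}L'_{k-1}. \tag{18}$$

Suppose that $\psi_i$ has weight $i$ for $i<k$. By (10), $L_l$ has weight $l$ for $l\le k-2$, and $L'_{k-1}$ has weight $k-1$. By the trace bound of §4, $\operatorname{div}L'_{k-1}$ has weight $k$. Lemma 2 and (11) now show that $\psi_k$ has weight $k$.

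It follows that, on $\Omega$,

$$\|(D_z\Psi^*)L^*-I\|\le C\alpha^N,\qquad \|\Psi^*-L^*\Delta_j\sigma^*+\operatorname{div}L^*\|\le Ct^{-1}\alpha^{N+1}.$$

Let $e$ be a unit vector of $E_j$, so that $\|e\|\le Cn^{1/2}$. Let $G(w,\zeta)$ be continuously differentiable in $\zeta\in E_j$, with $G$ and $\nabla_\zeta G$ bounded by one. Integration by parts along the vector field $L^*e$ gives

$$\int\langle\nabla_\zeta G,(D_z\Psi^*)L^*e\rangle p=-\int G\,\{\langle e,\operatorname{div}L^*\rangle p+\langle L^*e,\nabla p\rangle\},$$

where $G$ and its gradient are evaluated at $(w,\Psi^*(y))$. The integrals outside $\Omega$ are negligible, as in Lemma 2. On $\Omega$, that lemma allows $\nabla p$ to be replaced by $-\sigma^*p$. Hence

$$E\{\langle e,\nabla_\zeta G(\hat Y_{j-1},\tilde Z_j)\rangle-\langle e,\tilde Z_j\rangle G(\hat Y_{j-1},\tilde Z_j)\}\quad\text{is negligible,} \tag{19}$$

uniformly in $e$ and $G$.

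We finish by Stein's method. Let $F$ have Lipschitz constant one on the Euclidean space $E_0\times\dots\times E_J$, and put

$$F_j(\zeta_0,\dots,\zeta_j)=EF(\zeta_0,\dots,\zeta_j,Z_{j+1},\dots,Z_J).$$

With $\mathcal N$ acting on $\zeta_j$, we have $F_j-F_{j-1}=\mathcal NH$, where

$$H=\int_0^1\big[EF_j\{\zeta_0,\dots,\zeta_{j-1},\tau\zeta_j+(1-\tau^2)^{1/2}Z_j\}-F_{j-1}\big]\,\frac{d\tau}\tau.$$

The first and second derivatives of $H$ in $\zeta_j$ have norm at most one. Since $\tilde Z_0,\dots,\tilde Z_{j-1}$ are functions of $\hat Y_{j-1}$, (19) applies with $e=e_i$ and $G=D_{e_i}H$. Summing over the at most $Cn$ pairs $(i,j)$ shows that $EF(\tilde Z)-EF(Z)$ is negligible, uniformly in $F$. The Kantorovich–Rubinstein theorem supplies the coupling, and passing to the supremum norm costs only a fixed power of $n$. ∎

## 7. Proofs of the expansions

On sequences $\zeta=(\zeta_0,\dots,\zeta_j)$ with $\zeta_i\in E_i$, use the norm

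$$\|\zeta\|_{(j)}=\max_{i\le j}2^{(j-i)d/2}\|\zeta_i\|,$$

and define $\bar\psi_k(\zeta)=\{\psi_{i,k}(\zeta_0+\dots+\zeta_i)\}_{i\le j}$. Since

$$\|\zeta_0+\dots+\zeta_i\|+a_i\le C2^{-(j-i)d/2}(\|\zeta\|_{(j)}+a_j),$$

the map $\bar\psi_k$ has weight $k$ in the new norm, for which (10) remains valid. Also $\bar\psi_1$ is the identity.

Let $\sum t^{k-1}\bar q_k$ be the formal inverse of $\sum t^{k-1}\bar\psi_k$. For $k\ge2$, $\bar q_k$ is a fixed linear combination of terms $D^m\bar\psi_l[\bar q_{k_1},\dots,\bar q_{k_m}]$, with $l\ge2$, $k_i\ge2$ and $l+\sum(k_i-1)=k$. By induction it has weight $k$. Its $i$th component depends only on $\zeta_0,\dots,\zeta_i$ and is the same for all $j\ge i$. Evaluated at $Z$, this component is the $q_{i,k}$ of (4). Thus

$$\|q_{j,k}\|\le CM_j^k,\qquad M_j=\|Z\|_{(j)}+a_j. \tag{20}$$

By (9), $\sup_jM_j/a_j$ has moments of all orders. Also $M_j\le C\ell_j$ for all $j$, with probability at least $1-Cn^{-A}$.

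To obtain (5), note that the first Edgeworth term gives $\sigma_2(y)=-\frac12\Pi_j(y^2-EW_j^2)$, while (18) gives $\psi_{j,2}=(1+\mathcal N)^{-1}\Delta_j\sigma_2$. The operator $(1+\mathcal N)^{-1}$ divides the Hermite components of degrees 0, 1 and 2 in $z$ by 1, 2 and 3, and $\bar q_2=-\bar\psi_2$.

Define the remainder at scale $j$ by

$$\varepsilon_j=t\Delta_jY_j-\sum_{k=1}^Kt^kq_{j,k}.$$

Use the coupling of Lemma 3, with $N\ge K$ and $B$ large, and take the $Z_j$ with $j>J$ independent of everything else. We claim that, with probability at least $1-Cn^{-A}$,

$$\|\varepsilon_j\|\le C(tM_j)^{K+1}\qquad(j\le J). \tag{21}$$

Put $\hat\zeta=(\Delta_i\hat Y_i)_{i\le j}$ and $\hat M_j=\|\hat\zeta\|_{(j)}+a_j$. By (9), Lemma 3 and Markov's inequality, the following hold for all $j\le J$ with the required probability:

$$t\hat M_j\le C\alpha,\qquad\|\tilde Z-Z\|_{(j)}\le t^K,\qquad\|\hat Y_j-Y_j\|\le t^K.$$

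Since $\tilde Z=\sum_{k\le N}t^{k-1}\bar\psi_k(\hat\zeta)$, we have $\|\tilde Z-\hat\zeta\|_{(j)}\le C\alpha\hat M_j$. Hence $\hat M_j$ and $M_j$ agree within a constant factor.

The difference $\sum_{k\le K}t^{k-1}\bar q_k(\tilde Z)-\hat\zeta$ is a polynomial in $t$ and $\hat\zeta$. Its coefficient of $t^{k-1}$ has weight $k$, and vanishes for $k\le K$. Its norm is therefore at most $Ct^K\hat M_j^{K+1}$. By (10), replacing $\tilde Z$ by $Z$ and $\hat Y_j$ by $Y_j$ changes its last component by at most $Ct^K$. This proves (21).

*Proof of Theorem 1.* Part (a) follows from (4), (8) and (20). For continuous $\phi$, (7) implies that $\Pi_j\phi\to\phi-P\phi$ uniformly on $S$. The remainder in (3) is therefore $\sum_j\langle\phi,\varepsilon_j\rangle$, and by (8) its supremum is at most $C\sum_j2^{-js}\|\varepsilon_j\|$.

For every $j$ and every $\nu$, (9) and (20) give the crude bound

$$(E\|\varepsilon_j\|^\nu)^{1/\nu}\le C\{ta_j+(ta_j)^{K+1}\}.$$

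For $j\le J$, use (21) with $A$ large, and apply the crude bound with the Cauchy–Schwarz inequality on the exceptional event. This gives $(E\|\varepsilon_j\|^\nu)^{1/\nu}\le C(ta_j)^{K+1}$. For $j>J$ we have $ta_j\ge n^{-\eta/2}$, so the crude bound is at most $Cn^{\eta K/2}(ta_j)^{K+1}$.

Put $\theta=s-(K+1)d/2>0$. By Minkowski's inequality the $L_\nu$ norm of the supremum is at most

$$Ct^{K+1}(1+n^{\eta K/2}2^{-J\theta/2}).$$

Choosing $\eta$ with $\eta K\le\theta(1-\eta)/d$ gives (3). ∎

*Proof of Theorem 3.* With probability at least $1-Cn^{-A}$, (21) gives $\|\varepsilon_j\|\le C(t\ell_j)^{K+1}$ for $j\le J$, while (9) and (20) give $\|\varepsilon_j\|\le Cn^{\eta K/2}(t\ell_j)^{K+1}$ for $j>J$. This event does not involve $x$, $h$ or $\delta$.

For $1\le k\le K+1$, summing geometric series on each side of $2^jh=1$ gives

$$\sum_j\min\{1,(2^jh)^{-s}\}\,\ell_j^k\le C(h^{-d}\log n)^{k/2}. \tag{22}$$

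When $k=K+1$, the terms with $j>J$ contribute at most $C(2^Jh)^{-\theta}\le Cn^{-\theta(\beta-\eta)/d}$ times the right-hand side. Choose $\eta$ with $\eta K/2\le\theta(\beta-\eta)/d$, and apply (8). ∎

*Proof of Theorem 2.* Suppose that the convergence holds. Consider sample sizes $n_i=in$ for $1\le i\le K+1$, and $n_0=ln$, where the integer $l$ is fixed below. Only countably many test functions will be needed, so the $K+2$ couplings can be glued together along $(T_0,\dots,T_K)$.

By Lagrange interpolation there are numbers $\lambda_i$, not depending on $n$, such that $n_0^{-k/2}=\sum_{i\ge1}\lambda_in_i^{-k/2}$ for $0\le k\le K$. The $T_k$ therefore cancel, and uniformly over these test functions

$$\Big|P_{n_0}\phi-\sum_{i=1}^{K+1}\lambda_iP_{n_i}\phi\Big|\le[\phi]_s\,o_p(n^{-s/d}). \tag{23}$$

Divide $S$ into between $n_0$ and $2^dn_0$ equal dyadic cubes. Count the cubes whose concentric cube of half the side contains a point of the sample of size $n_0$. By (2) the count has mean at least $2c_1n_0$, where $c_1>0$ depends only on $d$ and $c_0$. Its variance is at most $n_0$, by the Efron–Stein inequality. It therefore exceeds $c_1n_0$ with probability tending to one.

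Take $l\ge2(K+1)^2/c_1$. The other samples then have at most $c_1n_0/2$ points in all, so at least $c_1n_0/2$ of the counted cubes contain none of those points in their interiors. In each such cube place a rescaled copy of a fixed smooth nonnegative bump, equal to one on the inner cube and supported in the interior of the outer one. Let $\phi$ be the sum of these bumps. Then $P_{n_0}\phi\ge c_1/2$, $P_{n_i}\phi=0$ for $i\ge1$, and $[\phi]_s\le Cn^{s/d}$. This contradicts (23). ∎

## 8. The distribution theory

We need an anti-concentration bound for the expansion. For Gaussian processes, bounds of this form are given by Chernozhukov *et al.* (2014).

**Lemma 4.** *Under the conditions of Theorem 4, let $b$ be any bounded function on $I$, and put*

$$F_x=(nh^d)^{1/2}\Big\{b(x)+\sum_{k=1}^Kt^k\rho_k(x)\Big\},\qquad H=\sup_I|F_x|.$$

*Then $\operatorname{pr}(|H-u|<a)\le Ca(\log n)^{1/2}+Cn^{-A}$ for all $u$ and all $a>0$, with $C$ not depending on $b$.*

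*Proof.* The $\rho_k$ have continuous paths and the graph of $b$ is separable. By Fatou's lemma it is therefore enough to prove the bound, with uniform constants, when $I$ is finite and (4) is cut off at a sufficiently large level $J'$. Then $H$ is the maximum of finitely many distinct polynomials $F_i$, each of the form $\pm F_x$, in a finite normal vector. Let $\mathcal N$ now act on this whole vector.

By (10) and the trace argument of §4, $\|\mathcal Nq_{j,k}\|\le CM_j^k$. Hence (8) and (22) give

$$E\max_i|\mathcal NF_i|\le C(\log n)^{1/2}. \tag{24}$$

For $h\le h_0$ the variance of $\delta_{x,h}(X_1)$ is at least $ch^{-d}$, so $|\Pi_{J'}\delta_{x,h}|_2\ge ch^{-d/2}$ for large $J'$. Let $e$ be the unit vector in this direction. By (7), $\|\Delta_i\delta_{x,h}\|\le C\min(2^{id},h^{-d})$. The sequence $(\Delta_ie)_{i\le j}$ therefore has norm $\|\cdot\|_{(j)}$ at most $C2^{jd/2}$.

The derivative along $e$ of the term $k=1$ in $F_x$ is at least $c$. On the event that $M_j\le C\ell_j$ for all $j$, (8), (10) and (22) bound the derivative of the $k$th term by $C(n^{-1}h^{-d}\log n)^{(k-1)/2}$, which tends to zero for $k\ge2$. Thus $\min_i|\nabla F_i|_2\ge c$ with probability at least $1-Cn^{-A}$.

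Put $H_m=m^{-1}\log\sum_i\exp(mF_i)$. Differentiating twice shows that $\mathcal NH_m\le\max_i|\mathcal NF_i|$. Let $G$ be smooth and nondecreasing, with $0\le G\le3a$ and $G'\ge1$ on $(u-a,u+a)$. Normal integration by parts and (24) give

$$E\{G'(H_m)|\nabla H_m|_2^2\}=E\{G(H_m)\mathcal NH_m\}\le Ca(\log n)^{1/2}.$$

The maximizing index is almost surely unique, so $\nabla H_m$ tends to the gradient of the largest $F_i$ as $m\to\infty$. Fatou's lemma and the lower bound on the gradients complete the proof. ∎

*Proof of Theorem 4.* By Theorem 3, the two suprema in (a), multiplied by $(nh^d)^{1/2}$, differ by at most $Ce_n(\log n)^{1/2}$ outside an event of probability $Cn^{-A}$. Lemma 4 with $A\ge K$ gives (a). The same proof applies with $f_n-Ef_n$ in place of $f_n-f$ and with $b=0$. For (b) it therefore remains to compare the expansions for $f$ and $g$.

Put $\chi=\sup_S|f-g|$, and mark the density by a superscript. The spaces $\mathcal S_j$ are common to both densities, and the reproducing property gives

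$$v_x^f(x')-v_x^g(x')=\int\{1+v_x^f(u)\}\{1+v_{x'}^g(u)\}\{g(u)-f(u)\}\,du.$$

Hence $v_x^f-v_x^g$ satisfies (7) with $C\chi$ in place of $C$. It follows that $\Delta_j^f-\Delta_j^g$ has norm at most $C\chi$, and that the two measures defining $A_{k,x}$ differ by at most $C\chi$ in total variation.

Using a single white noise $\mathcal W$ on $S$, put

$$Z_j^f(x)=\int(v_{j,x}^f-v_{j-1,x}^f)f^{1/2}\,d\mathcal W,$$

and define $Z_j^g$ likewise. These have the required laws. Their difference has pointwise variance at most $C\chi^22^{jd}$, so it satisfies the first bound in (9) with $C\chi$ in place of $C$.

The polynomials $q_{j,k}$ were produced by the substitutions leading to (16), the recursion (18) with (11), and the inversion in §7. The form of these operations does not depend on the density. They make sense for all $y\in\mathcal S_j$ and $\zeta_i\in\mathcal S_i$ if we read $z=\Delta_jy$, $w=y-z$ and $D_z\psi[u]=D\psi[\Delta_ju]$, and write traces as expectations over $Z_j$. The weight bounds hold on these larger spaces with the same proofs.

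The density enters the operations only through $v_x$, $\Delta_j$, $A_{k,x}$ and $Z_j$, each occurring a bounded number of times. Change these from $f$ to $g$ one occurrence at a time. By (10) and the bounds just obtained, each change is at most $C\chi$ times the corresponding weight bound. Thus, with probability at least $1-Cn^{-A}$,

$$\|fq_{j,k}^f-gq_{j,k}^g\|\le C\chi\ell_j^k\qquad(j\ge0,\ k\le K).$$

Both $fq_{j,k}^f$ and $gq_{j,k}^g$ are orthogonal to $\mathcal S_{j-1}$ with respect to Lebesgue measure. By (8) and (22),

$$(nh^d)^{1/2}\sup_x\Big|\sum_{k=1}^Kt^k\{\rho_k^f(x)-\rho_k^g(x)\}\Big|\le C\chi(\log n)^{1/2}.$$

A further application of Lemma 4 gives (b). ∎

## References

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Prob. Theory Rel. Fields* **170**, 229–62.

Cattaneo, M. D., Masini, R. P. & Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

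Cattaneo, M. D. & Yu, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–818.

Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Cornish, E. A. & Fisher, R. A. (1937). Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.* **5**, 307–20.

Davie, A. M. (2014). KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*, pp. 185–201. Cham: Springer.

Demko, S., Moss, W. F. & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–9.

DeVore, R. A. & Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Am. Math. Soc.* **305**, 397–414.

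Götze, F. (1981). On Edgeworth expansions in Banach spaces. *Ann. Prob.* **9**, 852–9.

Hall, P. (1991a). On convergence rates of suprema. *Prob. Theory Rel. Fields* **89**, 447–55.

Hall, P. (1991b). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22**, 215–32.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Komlós, J., Major, P. & Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahr. verw. Geb.* **32**, 111–31.

Lopes, M. E. & Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Prob. Theory Rel. Fields* **98**, 21–45.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**, 470–2.

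Silverman, B. W. (1978). Choosing the window width when estimating a density. *Biometrika* **65**, 1–11.
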